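# Near-Optimal Stochastic Over-subscription Planning in Polynomial Time with a Fixed Number of Shared States

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic over-subscription planning problem consists of a root MDP and $n$ leaf MDPs, one per goal. Meuleau, Brafman and Benazera proved that, under their *reset* assumption, the abort-update algorithm reaches a globally optimal policy after finitely many iterations. They gave no bound on this number, and each iteration takes time exponential in $n$. We improve both points, assuming reset, nonnegative rewards and terminating macros. First, with the usual tie-breaking rule, the number of iterations is polynomial whenever the strongly connected components of the root have bounded size. Second, suppose that the root ignores the completion flags, that finished leaves cannot be called, and that the remaining root variables take a fixed number of values. Then the goals can be arranged in a constant number of queues, at a loss of $\varepsilon$ times the value of the best starting state, and abort-update solves the queued problem in polynomial time. The shared state may evolve arbitrarily. As a consequence, the approximation scheme of Fu, Li and Xu for stochastic dynamic programs does not need its monotonicity assumption.

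## Introduction

An over-subscribed agent has more goals than it can achieve and must choose among them. When its actions have uncertain outcomes, it faces a stochastic over-subscription planning problem (SOSP). A planetary rover is the standard example. Each experiment is a control problem of its own, and experiments interact only through a shared state, such as the battery level or the condition of an instrument.

Meuleau, Brafman and Benazera (2006) model an SOSP as a two-level hierarchy of Markov decision processes (MDPs). Their abort-update algorithm alternates between the root and the leaves. They prove that it converges finitely to a globally optimal policy if a leaf forgets its progress when it is left. This leaves two sources of cost uncontrolled. The number of iterations has no useful bound, and the root carries one flag per goal, so it has at least $2^n$ states.

This paper addresses both. Theorem 1 keeps their model and their exact optimality, and replaces "finitely many" by an explicit bound. The bound is polynomial in the number of goals, the number of shared states, the size of the leaves and the bit length of the probabilities, provided that the strongly connected components of the root have bounded size.

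Our main result, Theorem 2, removes the factor $2^n$. It concerns *separable* problems, in which the root ignores the flags and finished leaves are closed. With $q$ shared states, the $n$ flags can be replaced by $K(q,\varepsilon)$ pointers into fixed queues of goals. The loss is at most $\varepsilon V_{\max}$, where $V_{\max}$ is the optimal value from the best shared state. For fixed $q$ and $\varepsilon$, the whole computation takes polynomial time. The constant $K$ is very large, so this is a complexity result, and we report no experiments.

The closest earlier result is the approximation scheme of Fu, Li and Xu (2018). It has the same form of error and also needs a constant number of shared states. However, its tasks are single steps that are used once, and its shared state may only increase. Our tasks are MDPs that can be aborted and retried, and the shared state may cycle, as it does when a battery is recharged. Corollary 1 extends their theorem to arbitrary dynamics.

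## Problem Formulation

### Stochastic OSPs

An SOSP consists of a finite root MDP and finite leaf MDPs $M_1,\dots,M_n$. Leaf $i$ shares some variables with the root, including a flag $Done_i$, and keeps the others private. A flag that has been set is never cleared. Reward is received only on a leaf transition that sets the flag of that leaf. It is nonnegative and may depend on the transition. The objective is the expected total reward.

We write a root state as $(x,A)$. Here $A$ is the set of *open* goals, whose flags are not set, and the *shared state* $x\in X$ collects all other root variables. Let $q=|X|$. Initially $x=x_0$ and all goals are open.

### Policies and the *Reset* Assumption

At a root state, the agent executes a root action or calls one of the leaves allowed there. It then acts in the leaf until it chooses *Abort*. The *reset* assumption says that the private variables have their initial values at every call.

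A *cell* is a leaf together with a value of the root variables that the leaf does not see. A *macro* for a cell assigns an action or *Abort* to each leaf state. Like Meuleau *et al.*, we assume throughout that macros terminate: every macro aborts with probability one from every leaf state.

A *move* $a$ at a root state is a root action, or a call together with a macro. It has an expected reward $r_a$ and a distribution $P_a$ over the next root state. A *plan* chooses one move at every root state. Since flags are never cleared, a plan earns nothing on its recurrent states.

We use a standard fact (Puterman 1994, Sections 7.1–7.2). In a finite MDP with nonnegative rewards and finite values, a stationary deterministic policy is optimal, and the optimal value is the least nonnegative solution of the Bellman inequalities. Under reset, the best way to run a leaf against given abort values is a macro. Hence the globally optimal value $V^*$ is attained by a plan, and it is the least nonnegative solution of

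$$V(s)\ \ge\ r_a+P_aV\qquad\text{for all root states } s \text{ and moves } a \text{ at } s. \tag{1}$$

### Separable Problems

An SOSP is *separable* if:

- root actions neither read nor change the flags;
- leaf $i$ can be called exactly when goal $i$ is open, and it sees no other flag.

Nothing is assumed about the way in which actions change $x$. The *visit-once* model of Meuleau *et al.* is obtained by letting *Abort* set the flag.

Let $V_{\max}=\max_xV^*(x,\{1,\dots,n\})$. Closing a goal only removes moves, so $V^*\le V_{\max}$ everywhere. The input consists of explicit rational tables for the leaves and for the root actions on $X$. Separability is not needed for Theorem 1.

## Algorithms

### The Abort-Update Algorithm

We state the algorithm of Meuleau *et al.* with the usual rule that an optimal action is never replaced.

```
1: Let every macro abort everywhere
2: for t = 1, 2, ... do
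3:    Solve the root with the current macros: value V_t, optimal plan π_t
4:    for every cell do
5:       Solve the leaf, with Abort worth V_t at the root state it returns to
6:       Replace each non-optimal action of the macro by an optimal one
7:    if no macro has changed then return π_t
```

Algorithm 1: Abort-Update

The *root graph* has an edge from $s$ to $s'$ if some move at $s$ can end in $s'$. Its *width* $w$ is the largest size of a strongly connected component. Its *depth* $\ell$ is the largest number of components on a path. The flags are constant on a component, so $w\le q$ and $\ell\le(n+1)q$. If every move that changes the shared state consumes a non-renewable resource, then $w=1$.

Let $m$ bound the number of root actions at a state and the number of state-action pairs of a leaf, including *Abort*. Let $p$ be the smallest positive transition probability of a primitive action. Put $H=4mw\,p^{-m(w+2)}$, so that $\log H=O(mw\log(2/p))$.

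**Theorem 1.** *Under the reset assumption, Algorithm 1 returns a globally optimal policy after at most*

$$2+\ell\,w\,(n+1)(m+1)\,(3+3\log_2H)^{w+1}$$

*iterations.*

*Proof.* Define the error $e_t=V^*-V_t$ and the residual $\rho_t(s)=\max_a(r_a+P_aV_t)-V_t(s)$, where $a$ ranges over all moves at $s$. Then $0\le\rho_t\le e_t$.

*Improvement.* Let the plan $\sigma=\sigma_t$ agree with $\pi_t$ where $\rho_t=0$. Elsewhere, let it use a maximizing move among those available in iteration $t+1$. The updated macros are optimal against $V_t$, so

$$r_\sigma+P_\sigma V_t=V_t+\rho_t. \tag{2}$$

The moves taken from $\pi_t$ also remain available. Indeed, if such a move is a call, its macro is already optimal from that entry, so line 6 keeps every action that it can reach.

Average (2) over the stationary distribution of a recurrent class of $\sigma$. This gives $\rho_t=0$ on the class. The class is therefore recurrent for $\pi_t$ too, and $V_t=0$ on it. Thus $P_\sigma^kV_t\to0$, and iterating (2) gives

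$$V_{t+1}-V_t\ \ge\ \sum_{k\ge0}P_\sigma^k\rho_t\ \ge\ \rho_t. \tag{3}$$

If no macro changes, then $V_{t+1}=V_t$, so $\rho_t=0$ and $V_t=V^*$ by (1). Conversely, if $V_t=V^*$, the algorithm stops by iteration $t+1$.

*One component.* Fix a component $\mathcal C$. Consider iterations in which $V_t=V^*$ already holds *downstream*, that is, at all states outside $\mathcal C$ that are reachable from it. Norms in this proof are maximum norms over $\mathcal C$.

Every positive entry of any $P_a$ is at least $p^m$. Under any plan, the transient states of $\mathcal C$ are therefore left for good within $w$ moves with probability at least $p^{mw}$. Their expected number of visits is at most $H_0=wp^{-mw}\le H$.

For $f\ge0$, let $G_\sigma f$ be the expected sum of $f$ over these visits under a plan $\sigma$. Suppose that $d\ge0$ vanishes downstream and on the recurrent states of $\sigma$. By iteration,

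$$d\le f+P_\sigma d\ \text{ on }\mathcal C\quad\Longrightarrow\quad d\le G_\sigma f\ \text{ on }\mathcal C. \tag{4}$$

Taking an optimal plan and $d=e_t$ gives $\|e_t\|\le H\|\rho_t\|$.

A *phase* starts at an iteration with error norm $E>0$ and lasts as long as the error norm is at least $E/H$.

*Phases are short.* Put $\theta=E/(2H^3)$. Cover $[0,E]$ by the intervals $[0,\theta],(\theta,2\theta],(2\theta,4\theta],\dots$, of which at most $3+3\log_2H$ are needed. Call two iterations of the phase *similar* if, at every state of $\mathcal C$, their residuals lie in the same interval.

Let $u<t$ be similar and put $d=V_t-V_u$. By (2), with $\sigma=\sigma_t$,

$$d-P_\sigma d\ \le\ \rho_u-\rho_t\ \le\ \rho_t+\theta\qquad\text{on }\mathcal C.$$

Since $0\le d\le V_t$, the vector $d$ vanishes on the recurrent states of $\sigma$. So (4) and (3) give $d\le V_{t+1}-V_t+H\theta$, which is

$$V_{t+1}-V_u\ \ge\ 2(V_t-V_u)-H\theta\qquad\text{on }\mathcal C.$$

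Now let $t_0<\dots<t_k$ be similar, with $k\ge1$, and put $y_j=\|V_{t_j}-V_{t_0}\|$. We have $y_1\ge\|\rho_{t_0}\|\ge E/H^2=2H\theta$ and $y_{j+1}-H\theta\ge2(y_j-H\theta)$. As $y_k\le E$, it follows that $k+1\le3+2\log_2H$. A phase therefore has at most $(3+3\log_2H)^{w+1}$ iterations.

*Phases are few.* We adapt the elimination argument of Ye (2011). A *choice* is a root action or call at a state of $\mathcal C$, or a state-action pair of a cell called from $\mathcal C$. Its *gap* is the optimal value of its state minus the optimal value given that choice. The gap $V^*(s)-r_a-P_aV^*$ of a move is the expected sum of the gaps of its choices. A move makes at most $2mp^{-m}$ choices in expectation. Any choice that it can make is made with probability at least $p^m$.

Let a phase start at $t$. We have $e_t=\mathrm{gap}_{\pi_t}+P_{\pi_t}e_t$, so one of two cases holds.

1. Some state $s\in\mathcal C$ is recurrent for $\pi_t$ and has $e_t(s)\ge E/2$. Then $V_t(s)=0$, and after the phase the value of $s$ is positive forever.
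2. Some move of $\pi_t$ in $\mathcal C$ has gap at least $E/(2H_0)$. Then one of its choices has gap at least $Ep^m/(4mH_0)$. Every move that can make this choice has gap at least $E/H$. The gap of a move of $\pi_{t'}$ is at most the error $e_{t'}$ at its state, so the choice is never used from $\mathcal C$ after the phase.

Each phase thus eliminates a new state or a new choice. There are at most $w(1+m+n+nm)$ of these. The theorem follows by induction on the number of components on a longest path out of $\mathcal C$. □

### The Queue Algorithm

From now on the problem is separable. A *queue system* is a partition of the goals into ordered lists. In the *queued problem*, only the *head* of a queue, its first open goal, may be called. The root may also drop a head for good, at no cost.

With $K$ queues, a root state consists of $x$ and $K$ pointers, so there are at most $q(n+1)^K$ root states. Every policy of the queued problem is a policy of the original one.

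Let $0<\varepsilon\le1$ and $\eta=1/\lceil34q/\varepsilon\rceil$. We may assume $V_{\max}>0$. Then $V_{\max}$ lies between $p^{m(n+1)q}$ times the smallest positive reward and $n$ times the largest reward. One of polynomially many powers of two therefore scales it into $[1/2,1]$.

```
1: for each of these powers of two do
2:    Rescale the rewards
3:    for each of the (1/η)^3 queue systems built below do
4:       Run Algorithm 1 on the queued problem
5: return the policy with the best unscaled initial value
```

Algorithm 2: Queue Algorithm

**Theorem 2.** *There is a computable function $K(q,\varepsilon)$ with the following property. For every separable SOSP with $q$ shared states that satisfies the reset assumption, Algorithm 2 uses at most $K(q,\varepsilon)$ queues and returns a policy whose value is within $\varepsilon V_{\max}$ of the global optimum. For fixed $q$ and $\varepsilon$, it runs in deterministic polynomial time.*

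If $x_0$ is a best starting state, this is a $(1-\varepsilon)$-approximation.

The proof turns the value of the queued problem into a solution of (1), and hence into an upper bound. The obstacle is that a leaf can be useful just for moving the shared state, so its worth is not bounded by its reward. We set aside a random *reserve* of goals. Its queues force the averaged queued value into a region where the other goals have bounded total worth. Within that region, goals fall into boundedly many interchangeable types.

### Preparations

Fix the scale at which $1/2\le V_{\max}\le1$. We build the queues for a perturbed problem. In it, a call that leaves its flag unset then sets it, without reward, with probability $\kappa=\eta/((n+1)qH)$. Here $H$ is evaluated with $w=q$.

An optimal plan makes at most $(n+1)qH$ moves at transient states in expectation, and the value ahead never exceeds 1. So the perturbation lowers the optimum by at most $\eta$. It raises no value, with or without queues, because the agent can imitate it by dropping the goal.

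Since $(14+3q)\eta\le\varepsilon/2$, it suffices to find queues that lose at most $(13+3q)\eta$ in the perturbed problem. Our first lemma shows that a random reserve costs little.

**Lemma 1.** *Let $\pi$ be a policy of a separable SOSP. Mark some of its moves by a rule that depends on the run so far and on an independent random seed. Suppose that, for every fixed run, each move is marked with probability at most $\alpha$. Then an agent can simulate $\pi$, execute only unmarked moves, and earn at least $1-q\alpha$ times the value of $\pi$.*

*Proof.* If the real and simulated shared states agree and the move is unmarked, the agent executes it and passes the outcome to the simulation. Otherwise it samples the outcome privately and does nothing. A goal that is open in the simulation is open in reality, so this is feasible. The simulated run has the law of $\pi$ for every seed, so it is independent of the seed.

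Suppose that at some step the agent is at $y$ and the simulation is elsewhere. At the last step where they agreed, the move was marked, and this was the simulation's last visit to $y$. Hence a move is executed whenever it, and the last earlier move from each of the other shared states, are all unmarked. The run determines these at most $q$ moves, and a union bound applies. □

The reserve is drawn by the round-robin procedure familiar from fair division. Write $f(Q)=\sum_{i\in Q}f_i$.

**Lemma 2.** *Given at most $N$ nonnegative weight functions $f$ on a set $I$, one can draw disjoint sets $Q_f\subseteq I$ from $1/\eta$ equally likely alternatives, so that each goal is drawn with probability at most $\eta$ and always*

$$f(Q_f)\ \ge\ \frac{\eta}{N}f(I)-\max_if_i.$$

*Proof.* Form $1/\eta$ teams, each with one picker per function. The $J\le N/\eta$ pickers take turns choosing the remaining goal that is heaviest for their own function. To its owner, a pick is worth at least as much as each of the next $J-1$ picks, and fewer than $J$ picks precede the owner's first. So each picker gets at least $f(I)/J-\max_if_i$. Choose a team uniformly at random. □

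### Fees and Rounding

Let $B$ be a set of goals that we *absorb* into the root, and let $I$ be the set of the other goals. The flags of $B$ become part of the shared state, which now takes $\bar q=q2^{|B|}$ values. Calls to leaves in $B$ count as root moves. Vectors are indexed by the enlarged shared states. A scalar also denotes a constant vector, and $|v|$ is the sum of the entries of $v$.

A move $a$ has a start $x_a$ and a distribution $P_a$ over shared states. For a move of a leaf $i\in I$, let $D_a\le P_a$ be the part of this distribution on which $Done_i$ is set. By the perturbation, $|D_a|\ge\kappa$. Put

$$\Gamma_a(v)=r_a+P_av-v(x_a).$$

Say that a vector $d$ *pays for $i$ at $v$* if $\Gamma_a(v)\le D_ad$ for every move $a$ of leaf $i$. This relation is preserved by averaging pairs $(v,d)$, by increasing $d$, and by adding a constant to $v$.

For vectors $U(A)$ indexed by the open goals $A\subseteq I$, the inequalities (1) read as follows.

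- (a) $\Gamma_a(U(A))\le0$ for every root move $a$.
- (b) $U(A)-U(A\setminus\{i\})$ pays for $i$ at $U(A)$, for every $i\in A$.

Define the *fee* $g_i$ and its reward-free version $t_i$ by maximizing over the moves of leaf $i$:

$$g_i(v)=\max_a\frac{\Gamma_a(v)^+}{|D_a|},\qquad t_i(v)=\max_a\frac{(P_av-v(x_a))^+}{|D_a|}.$$

The function $g_i$ is convex, $t_i$ is sublinear, and $t_i\le g_i$. The constant $g_i(v)$ pays for $i$ at $v$, and any $d\ge0$ that does so has $|d|\ge g_i(v)$. Moreover,

$$d\text{ pays for }i\text{ at }v\quad\Longrightarrow\quad d+t_i(u)\text{ pays for }i\text{ at }v+u. \tag{5}$$

In particular, $g_i(v+u)\le g_i(v)+t_i(u)$.

Let $\Omega$ be the cone of vectors $v\ge0$ with $P_av\le v(x_a)$ for all root moves. It contains the nonnegative constants and all nonnegative vectors that satisfy (a). Adding an element of $\Omega$ preserves (a). The polytope

$$\mathcal S=\Big\{v\in\Omega:\ v\le1,\ \sum_{i\in I}t_i(v)\le1\Big\}$$

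has the same linear span as $\Omega$.

Awerbuch and Kleinberg (2008) show that a compact set spanning a $k$-dimensional space contains a basis in which all its points have coordinates in $[-2,2]$. Such a basis can be found with $O(k^2\log k)$ linear optimizations over the set. Fix such a basis $(b_l)$ for $\mathcal S$. From now on, *coordinates* refer to this basis, and $\|v\|$ is the largest absolute coordinate.

Let $\delta=\eta/\bar q$. A *grid point* is a vector whose coordinates are multiples of $\delta$. Let $\lceil v\rceil$ be the grid point obtained by rounding the coordinates of $v$ up. Put

$$c=\delta\sum_lb_l,\qquad\beta_i=\delta\sum_lt_i(b_l).$$

Then $\sum_{i\in I}\beta_i\le\eta$, and

$$u\text{ has coordinates in }[0,j\delta]\quad\Longrightarrow\quad u\in\Omega,\quad u\le j\eta,\quad t_i(u)\le j\beta_i. \tag{6}$$

### Building the Queues

The construction uses the following constants, all determined by $\bar q$ and $\eta$:

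$$N_1=(3/\delta)^{\bar q},\qquad C=8+32\bar qN_1^2/\eta,\qquad N_2=(3(C+1)/\delta)^{\bar q},$$

$$\Lambda=\frac{N_2}{\eta}\Big(1+\frac{2CN_2\bar q}{\delta}\Big),\qquad\Theta=1+N_2(\Lambda+1),\qquad\zeta=\frac{\eta}{\Theta},$$

$$N_3=2^{N_2(1+\zeta^{-2})^{\bar q}},\qquad\lambda=\eta/N_3.$$

At most $N_1$ grid points have norm at most 1, and at most $N_2$ have norm at most $C+1$.

**Step 1: absorbed goals.** For a grid point $z$ of norm 1, put $f_i^z=(t_i(z)-\beta_i)^+$. Call $z$ a *direction* if $f^z(I)\ge1/8$. A direction is *concentrated* if some goal carries at least the fraction $\eta/(2N_1)$ of $f^z(I)$. Let $L(B)$ contain one such goal for each concentrated direction.

Start with $B_1=\emptyset$ and put $B_{s+1}=B_s\cup L(B_s)$, recomputing the basis and the constants each time. Draw $s$ uniformly from $\{1,\dots,1/\eta\}$ and fix $B=B_s$. Each goal of $B$ gets a queue of its own.

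**Step 2: first reserve.** Each goal of $L(B)$ forms a reserve queue. Apply Lemma 2, with $N=N_1$, to $I\setminus L(B)$ and the weights $f^z$ of the directions that are not concentrated. The drawn sets also become reserve queues, in any order.

For such a direction, $L(B)$ carries at most the fraction $\eta/2$ of the weight. Its queue thus carries at least the fraction $(1-\eta/2)\eta/N_1-\eta/(2N_1)\ge\eta/(4N_1)$. So every direction $z$, concentrated or not, has a reserve queue $Q$ with

$$f^z(Q)\ \ge\ \eta/(32N_1). \tag{7}$$

**Step 3: second reserve.** Let $I'$ be the rest of $I$. For a grid point $z$ with $\|z\|\le C$, put $h_i^z=\min\{1,(g_i(z)-\beta_i)^+\}$. Call $z$ *expensive* if $h^z(I')\ge\Lambda$, and *cheap* otherwise. Lemma 2, with $N=N_2$, gives every expensive $z$ a reserve queue $Q\subseteq I'$ with

$$h^z(Q)\ \ge\ 2CN_2\bar q/\delta. \tag{8}$$

At most $N_2\Lambda$ of the remaining goals have $h_i^z=1$ for some cheap $z$. Each gets a queue of its own. Let $O$ be the set of goals still unassigned. Then

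$$\sum_{i\in O}g_i(z)\le\Lambda+\eta\qquad\text{for every cheap }z. \tag{9}$$

**Step 4: types.** Let $Z$ be the set of grid points $z$ with $\|z\|\le C+1$ and $\sum_{i\in O}g_i(z)\le\Lambda+1$. Give each $i\in O$ the *length*

$$\omega_i=\frac1n+\sum_{z\in Z}g_i(z).$$

The lengths sum to at most $\Theta$. Each goal with $\omega_i>\zeta\lambda$ gets a queue of its own. The other goals of $O$ are *light*.

The *type* of a light goal $i$ is the set of pairs $(z,u)\in Z\times\{0,\zeta,2\zeta,\dots,1/\zeta\}^{\bar q}$ such that $\omega_iu+3\beta_i$ pays for $i$ at $z$. There are at most $N_3$ types. The light goals of each type form one queue, in any order.

Since $|L(B)|\le N_1$, the size of $B$ is bounded by a function of $q$ and $\eta$. The same then holds for the number of queues, which defines $K(q,\varepsilon)$. There are three random draws, each with $1/\eta$ outcomes. The sets $L(B_s)$ are disjoint, so each goal enters the reserve with probability at most $3\eta$.

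### The Value of the Queued Problem

Fix the outcome of the draws. Let $W(k)$ be the optimal value vector of the queued problem, where $k$ lists the pointers of the queues in $I$. It has three properties.

- It satisfies (a), and $0\le W(k)\le1$.
- The *drop* in $W$ when one pointer advances by one place is nonnegative.
- This drop pays for the head of that queue at $W(k)$.

Call a function of the pointers *admissible* if it has these properties. Averaging some pointers over a fixed distribution gives an admissible function of the others.

**Lemma 3.** *Let $W'$ be admissible, and let $Q$ be a queue with weights $f_i\ge0$ and $f(Q)>0$. Suppose that $g_i(v)\ge f_i\varphi(v)$ for all $i\in Q$ and $v\in\Omega$. Fix the other pointers, and let the head of $Q$ be $i$ with probability $f_i/f(Q)$. Then $\mathbb E\,\varphi(W')\le\bar q/f(Q)$.*

*Proof.* Let $v_i$ and $d_i$ be the value and the drop when the head is $i$. Then $f_i\varphi(v_i)\le g_i(v_i)\le|d_i|$. The drops telescope, so $\sum_i|d_i|\le\bar q$. □

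**Lemma 4.** *There is an average $\bar W$ of $W$ over the reserve pointers such that every value $v$ of $\bar W$ satisfies $\lceil v\rceil+2c\in Z$.*

*Proof.* Consider $v\in\Omega$ with $v\le1$ and $\|v\|\ge8$, and put $z=\lceil v/\|v\|\rceil$. Then $\|z\|=1$. By (6), $z\in\Omega$ and $z\le1/8+\eta\le1/4$. If $\sum_{i\in I}t_i(z)\le1/4$, then $4z\in\mathcal S$, which is impossible because $\|4z\|>2$. Hence $f^z(I)\ge1/4-\eta\ge1/8$, and $z$ is a direction. Sublinearity and (6) give

$$g_i(v)\ \ge\ \|v\|\,t_i(v/\|v\|)\ \ge\ \|v\|f_i^z.$$

Draw the heads of the first reserve independently, each in proportion to the weights of its direction. Concentrated directions may share a one-goal queue, whose head is then always that goal. For a direction $z$, apply Lemma 3 with $\varphi(v)=\|v\|$ if $\|v\|\ge8$ and $\lceil v/\|v\|\rceil=z$, and $\varphi(v)=0$ otherwise. Summing over the directions and using (7) gives $\mathbb E\|W\|\le C$. So the admissible average $W_1$ has $\|W_1\|\le C$ for all values of the remaining pointers.

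Next draw the heads of the second reserve independently, in proportion to the weights $h^z$. If $\lceil v\rceil=z$, then $g_i(v)\ge h_i^z$ by (5) and (6). Apply Lemma 3 to $W_1$ and the indicator of $\lceil v\rceil=z$. By (8), $\lceil W_1\rceil$ is expensive with probability at most $\delta/(2C)$. Let $\bar W$ be the average of $W_1$.

Fix the remaining pointers, and let $v$ be the value of $\bar W$. Let $v'$ and $z'$ be the means of $W_1$ and $\lceil W_1\rceil$ given that $\lceil W_1\rceil$ is cheap. Then $\|v-v'\|\le\delta$, and $z'-v'$ has coordinates in $[0,\delta]$. For $z=\lceil v\rceil+2c$, the vector $z-z'$ therefore has coordinates in $[0,4\delta]$. By (5), (6), (9) and convexity,

$$\sum_{i\in O}g_i(z)\ \le\ \sum_{i\in O}g_i(z')+4\eta\ \le\ \Lambda+5\eta\ \le\ \Lambda+1.$$

Also $\|z\|\le C+1$, so $z\in Z$. □

Goals of one type can now stand in for each other. Define the monotone linear map $Fd=d+\zeta|d|$.

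**Lemma 5.** *Let $v$ be a value of $\bar W$ and let $i$ be light. Then $\omega_i+\beta_i$ pays for $i$ at $v+3c$. If $j$ has the type of $i$ and $d\ge0$ pays for $j$ at $v$, then*

$$\frac{\omega_i}{\omega_j}Fd+\zeta\omega_i+4\beta_i$$

*also pays for $i$ at $v+3c$.*

*Proof.* Let $z=\lceil v\rceil+2c\in Z$. The vectors $z-v$ and $v+3c-z$ have coordinates in $[0,3\delta]$ and $[0,\delta]$ respectively. By (5) and (6), a payment for $i$ at $z$ becomes one at $v+3c$ when $\beta_i$ is added. Since $g_i(z)\le\omega_i$, the first claim follows.

If some entry of $d$ exceeds $\omega_j/\zeta$, then $Fd\ge\omega_j$, and the second claim follows from the first. Otherwise, round the entries of $d/\omega_j$ up to multiples of $\zeta$, and call the result $u$. By (5) and (6), $\omega_ju+3\beta_j$ pays for $j$ at $z$. The types agree, so $\omega_iu+3\beta_i$ pays for $i$ at $z$. Finally, $u\le d/\omega_j+\zeta$. □

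*Proof of the value bound in Theorem 2.* Let $A$ range over the subsets of the non-reserve goals of $I$. We associate random pointers with $A$.

The one-goal queue of a goal that is not light is open exactly when that goal is in $A$. For a type queue $Q$, lay out its goals from 0 as consecutive half-open intervals of lengths $\omega_j$. Draw $\xi_Q$ uniformly from $[0,\lambda)$, independently for each $Q$. The head is the goal whose interval contains $\omega(Q\setminus A)+\xi_Q$. If there is no such goal, the queue is exhausted.

Let $\hat W(A)$ be the expectation of $\bar W$ at these pointers, and define

$$U(A)=F\hat W(A)+3c+\psi(A),$$

$$\psi(A)=\sum_{\text{type queues }Q}\min\{\lambda,\omega(Q\cap A)\}+4\sum_{i\in A}\beta_i+4\zeta\sum_{\text{light }i\in A}\omega_i.$$

The vector $U(A)$ is $\hat W(A)$ plus an element of $\Omega$, so it is nonnegative and satisfies (a). It differs from $\hat W(A)+3c$ by a constant, so we may check (b) at that vector. Fix $i\in A$ and write $d=\hat W(A)-\hat W(A\setminus\{i\})\ge0$.

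If $i$ is not light, admissibility shows that $d$ pays for $i$ at $\hat W(A)$. Then $d+3\beta_i$ pays at $\hat W(A)+3c$, and $U$ falls by at least this much.

Now let $i$ belong to the type queue $Q$, and put $s=\omega(Q\setminus A)$. Condition on the pointers of the other queues, and let $d_j$ be the drop of $\bar W$ when the head of $Q$ is $j$. Call $j$ *inner* if its interval lies in $[s+\zeta\lambda,\,s+\lambda)$.

An inner goal $j$ is the head with probability $\omega_j/\lambda$. Removing $i$ from $A$ shifts the position by $\omega_i\le\zeta\lambda$. This shift crosses the right end of $j$ with probability exactly $\omega_i/\lambda$. All drops are nonnegative, so the conditional expected fall of $\bar W$ is at least

$$\sum_{\text{inner }j}\frac{\omega_i}{\lambda}d_j=\sum_{\text{inner }j}\Pr(\text{the head is }j)\,\frac{\omega_i}{\omega_j}d_j.$$

Use the second payment of Lemma 5 when there is an inner head, and the first payment otherwise. Averaging over all pointers shows that

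$$Fd+\zeta\omega_i+4\beta_i+\omega_i\Pr(\text{no inner head}) \tag{10}$$

pays for $i$ at $\hat W(A)+3c$.

If $\omega(Q\cap A)>\lambda$, every position in $[s+2\zeta\lambda,\,s+\lambda-\zeta\lambda)$ has an inner head, so the probability in (10) is at most $3\zeta$. If $\omega(Q\cap A)\le\lambda$, the first sum in $\psi$ falls by $\omega_i$. In both cases $U(A)-U(A\setminus\{i\})$ is at least (10). This proves (b).

By (1), $U$ is an upper bound on the optimal value of the problem without the reserve goals. With $W(0)$ denoting the queued value at the initial pointers, we have $\hat W\le W(0)$. Therefore

$$U\ \le\ W(0)+\zeta\bar q+3\eta+N_3\lambda+4\eta+4\zeta\Theta\ \le\ W(0)+13\eta.$$

Finally, apply Lemma 1 to an optimal policy, with the original $q$ shared states, marking the calls to reserve goals. For some outcome of the draws, deleting the reserve lowers the initial optimal value by at most $3q\eta$. The corresponding queue system loses at most $(13+3q)\eta$. □

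### Computing the Queues

It remains to prove the time bound of Theorem 2. A vector $d$ pays for $i$ at $v$ exactly when the value of leaf $i$ at every entry $x$ is at most $v(x)$. Here aborting at $y$ is worth $v(y)-d(y)$ if the flag is set, and $v(y)-\kappa d(y)$ otherwise.

With the leaf values as auxiliary variables, this condition is a polynomial-size linear system in $(v,d)$. The same holds with the rewards removed, and for the constraints that absorbed leaves impose on $\Omega$. Since $\log(1/\kappa)$ is polynomial, linear programming evaluates the fees, determines the types and optimizes over $\mathcal S$ in polynomial time. For fixed $q$ and $\varepsilon$ the grids have constant size. The construction is well defined at every scale, including the wrong ones.

Each queued problem has polynomially many root states and cells, width at most $q$, and depth at most $(n+1)q$. By Theorem 1, Algorithm 1 makes polynomially many iterations on it. Each $V_t$ is the value of a plan in a fixed rational MDP of polynomial size, so it has polynomial bit length. Every root and leaf problem can thus be solved exactly in polynomial time. This completes the proof of Theorem 2. □

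The number of shared states cannot be left unrestricted. In maximum coverage, a deterministic root can choose $k$ sets in turn and walk through their elements, while leaf $i$ pays 1 at the states labelled by element $i$. This problem is separable, and $x_0$ is a best starting state. It cannot be approximated within any constant better than $1-1/e$ unless P = NP (Feige 1998).

### Adding a Horizon

A *stochastic dynamic program* in the sense of Fu, Li and Xu has $q$ states and $n$ items. Each item can be used once. It yields a random next state and a reward of nonnegative mean, whose laws depend on the item and the current state. The agent stops after at most $T$ items and receives a nonnegative terminal reward that depends on the state. Let OPT be the optimal value, and MAX the largest optimal value over all initial states.

**Corollary 1.** *For fixed $q$ and $\varepsilon$, a randomized policy of value at least $\mathrm{OPT}-\varepsilon\,\mathrm{MAX}$ can be computed in polynomial time, with no monotonicity condition on the transitions.*

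*Proof.* Make each item a one-step leaf that sets its flag and pays its mean reward. One more leaf pays the terminal reward and enters a halting state. Let $\alpha\in(0,1)$ and $k=\lceil\alpha^{-3}\rceil$. If $T\le k$, add a step counter to the shared state and apply Theorem 2.

Otherwise, add a counter that advances after each item with probability $k/((1+\alpha)T)$ and blocks all items once it reaches $k$. The number $N$ of items that its coins permit has mean $(1+\alpha)T$ and variance at most $4T^2/k$. Let $\mathcal B$ be the event $N\notin[T,(1+2\alpha)T]$. The variance bound gives

$$\Pr(\mathcal B)\le4\alpha,\qquad\mathbb E[(N/T)\mathbf 1_{\mathcal B}]=O(\alpha).$$

Given the coins, any policy earns at most $(\lceil N/T\rceil+1)\,\mathrm{MAX}$, as one sees by cutting its run into blocks of $T$ items. The new problem therefore has $V_{\max}=O(\mathrm{MAX})$. Its optimal value is at least $(1-4\alpha)\mathrm{OPT}$. Solve it by Theorem 2 with accuracy $\alpha$.

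To run the resulting policy, draw the coins first and stop at once if $\mathcal B$ occurs. This loses $O(\alpha)\mathrm{MAX}$. Otherwise, mark a uniformly random set of $N-T$ of the $N$ item steps and use Lemma 1, keeping the counter inside the simulation. At most $T$ items are really used, and the further loss is $O(q\alpha)\mathrm{MAX}$. Take $\alpha$ to be a small constant multiple of $\varepsilon/q$. □

## Summary and Related Work

We have strengthened the convergence theorem of Meuleau, Brafman and Benazera (2006) in two ways. Abort-update reaches the global optimum in polynomially many iterations when the root graph has bounded width. For separable problems with a fixed number of shared states, running it on suitable queues gives a policy within $\varepsilon V_{\max}$ of the optimum in polynomial time. We have not analyzed their other method, the sub-process pairs algorithm.

Iterative decomposition of MDPs was studied by Dean and Lin (1995). Hauskrecht *et al.* (1998) and Parr (1998) build sets of macros that cover the possible exit values of a region. Our types also test a leaf against a grid of exit values, but we use the answers to make different leaves interchangeable.

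The bounds of Ye (2011) and Scherrer (2016) for policy iteration grow at least linearly with the number of state-action pairs and with the effective horizon. In an SOSP the first is exponential in $n$, and the second can be exponential in the size of a leaf. Fearnley (2010) shows that undiscounted policy iteration can take exponentially many steps in general. Theorem 1 borrows Ye's elimination step. Its doubling argument is in the spirit of analyses of the one-dimensional Newton method (Radzik 1992).

Bhalgat, Goel and Khanna (2011) and Li and Yuan (2013) give approximation schemes for stochastic knapsack with a slightly enlarged capacity. Fu, Li and Xu (2018) extend their block-adaptive policies to monotone shared states, and Segev and Singla (2021) obtain faster schemes for several probing problems. These methods rely on a small number of significant state changes, which a cycling state does not provide. For MDP tasks that share one budget given in unary, Ma (2018) obtains constant factors. For general MDPs with submodular rewards, Rohwedder and Zenklusen (2026) obtain ratios that grow with the instance. Neither of these last two results needs a fixed number of states, and ours does not subsume them.

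Several other tools in the proof are borrowed. The basis is the barycentric spanner of Awerbuch and Kleinberg (2008). Lemma 1 uses last exits, as in the random spanning tree construction of Aldous (1990). The random choice of a layer in Step 1 is a shifting argument in the manner of Baker (1994).

Two limitations remain. The function $K(q,\varepsilon)$ grows like a tower of exponentials. Also, $q$ counts locations and resource levels, so Theorem 2 does not give polynomial time for a rover with a separate location for every goal. We leave open whether a moderate number of queues suffices.
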